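# Maximum Volume Ellipsoids as Search Regions for Derivative-Free Optimization with Unrelaxable Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a model-based trust-region method over a polytope in $\mathbb R^n$. Its search region is the maximum volume feasible ellipsoid centered at the current iterate, scaled by a fixed factor $\theta\le1$. We show that the critical value of $\theta$ is $(2+o(1))/\sqrt n$. If $\theta<2\sqrt{n-1}/n$, the iterates converge to a KKT point on every polytope, however degenerate, for every linear objective and, given sufficiently accurate models, for generic $C^2$ objectives. If $n$ is large and $\theta\ge(2+100n^{-1/3})/\sqrt n$, there is a polytope with a non-KKT vertex that attracts the iterates for an open set of objectives and starting points. The unscaled method fails on an explicit linear program in seven variables.

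## 1 Introduction

Derivative-free optimization (DFO) deals with objectives whose values are available but whose derivatives are not, such as the output of a simulation. A constraint is *unrelaxable* if the simulation cannot be run where the constraint is violated. This paper concerns problems of the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $n\ge2$ and the constraints are unrelaxable. We assume throughout that the feasible set $\mathcal F$ is bounded with nonempty interior, and that $f$ is $C^2$ on a neighborhood of $\mathcal F$.

Hallock and Billups [1] keep their evaluations feasible by inscribing an ellipsoid in the intersection of $\mathcal F$ with an $L_\infty$ trust region. One of their choices is the ellipsoid of maximum volume centered at the iterate. Their convergence analysis applies when a well-conditioned ellipsoid is used for sampling and the trial step ranges over the whole intersection. They also describe a variant that confines the step to the ellipsoid [1, eq. (84)], and observe that the sufficient decrease condition behind their analysis is then no longer guaranteed [1, Section 10.14].

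We ask whether this variant converges and, if it does not, how much the ellipsoid must be shrunk. Let $\theta\in(0,1]$ be the factor by which it is scaled. For linear objectives the variant resembles Dikin's affine scaling method, which converges on degenerate problems with a step fraction that is independent of the dimension [2]. One might expect the largest ellipsoid to do at least as well as Dikin's. It does not.

- If $\theta<2\sqrt{n-1}/n$, the iterates converge to a Karush–Kuhn–Tucker (KKT) point on every polytope (Theorem 5.5). This holds for all linear objectives with exact models. It also holds for $C^2$ objectives that satisfy a generic regularity condition, provided the models are as accurate as those built in the largest feasible ball about the iterate within the trust region.
- If $n$ is large and $(2+100n^{-1/3})/\sqrt n\le\theta\le1$, the iterates can converge to a vertex that is not a KKT point. The failure persists under small changes in the starting point, the objective and the models (Theorem 6.4).
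- With $\theta=1$, the method fails on a linear program with 7 variables and 14 constraints (Section 7.1).

Both bounds come from comparing the tangent cone at a vertex with an ellipsoidal cone. For the first, an inscribed ellipsoidal cone shows that short steps increase a potential function. For the second, we use the intersection of a cone with its mirror image, in which the iterates alternate between two rays.

## 2 Notation

Vectors and matrices that depend on the iteration carry the superscript $(k)$. The rows $A_i$ of $A$ have unit length. The unit vectors are $e_i$, the vector of ones is $e$, and $\|\cdot\|$ is the 2-norm. We write $s\lesssim t$ if $s\le Ct$ for a constant $C$ that is independent of $k$ and of the point under consideration.

**Ellipsoids.** For $M\succ0$ and $g\neq0$, let

$$\|g\|_M=\sqrt{g^TMg},\qquad \mathcal E(M)=\{h \mid \|h\|_{M^{-1}}\le1\},\qquad u(M,g)=\frac{Mg}{\|g\|_M}.$$

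The maximum of $g^Th$ over $\mathcal E(M)$ is $\|g\|_M$, and it is attained only at $u(M,g)$.

**Cones.** A *cone* is a pointed set $K=\{y\in\mathbb R^r\mid a^Ty\ge0\ \forall a\in\mathcal A\}$ with nonempty interior, where $\mathcal A$ is finite. Its dual is $K^*$. For $y\in\operatorname{int}K$, let

$$D_K(y)=\{h\mid |a^Th|\le a^Ty\ \ \forall a\in\mathcal A\}.$$

Since $\mathcal A$ spans $\mathbb R^r$, we have $\|h\|\lesssim\|y\|$ for $h\in D_K(y)$.

## 3 Background

### 3.1 Literature Review

**Feasible model-based methods.** Model-based DFO is developed in [3]. For convex constraints, convergence is proved in [4], on which [1] builds, and in [5], which uses only feasible sample points. These analyses require a decrease comparable to that of a projected gradient step. An ellipsoid centered near the boundary need not provide it.

**Affine scaling.** Dikin's method [6] steps within the ellipsoid defined by the Hessian of the logarithmic barrier. For degenerate linear programs, Tseng and Luo [7] proved that its iterates converge. Tsuchiya [2] proved that the limit is optimal when the ellipsoid is scaled by $1/8$, using a local version of Karmarkar's potential function. Steps of up to $2/3$ of the distance to the boundary also succeed [8]. Failure is known for steps of $0.999$ of that distance [9] and for semidefinite programs [10]. Trust-region versions for convex or concave objectives are analyzed in [11] under primal nondegeneracy.

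We borrow three ideas from this literature: the bound in Lemma 3.3 (see [7]), the local potential of [2], and the use of homogeneity and symmetry to build a counterexample, as in [9]. Tsuchiya's potential relies on an explicit barrier whose Hessian defines the ellipsoid. Here the ellipsoid is given only implicitly, and Lemma 5.1 replaces that structure.

**Maximum volume ellipsoids.** Their computation is studied in [12, 13]. Weights that approximate them are used for path following in [14], and the ellipsoid centered at the current point drives the random walk of [15]. Ellipsoidal cones in interior-point methods go back to Megiddo and Todd; see [16]. We know of no earlier convergence or failure result for descent within the maximum volume ellipsoid centered at the iterate.

### 3.2 Maximum Volume Ellipsoids

**Theorem 3.1** (John [17]; see also [18]). *Let $D=\{h\in\mathbb R^r\mid |a^Th|\le\beta_a\ \forall a\in\mathcal A\}$ be bounded, with $\mathcal A$ finite and all $\beta_a>0$. Then $D$ contains a unique ellipsoid of maximum volume, and it is centered at $0$. An ellipsoid $\mathcal E(M)\subseteq D$ is this ellipsoid if and only if*

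$$M^{-1}=\sum_{a\in\mathcal A}\mu_a\frac{aa^T}{\beta_a^2},\qquad \mu_a\ge0,\qquad \mu_a=0\text{ unless }\|a\|_M=\beta_a. \tag{2}$$

*In that case $\sum_a\mu_a=r$ and $D\subseteq\sqrt r\,\mathcal E(M)$.*

We call $M$ the *John matrix* of $D$. The ellipsoid is equivariant under linear maps. By (2), the John matrix of a product is block diagonal, with the John matrices of the factors as its blocks.

We write $M_K(y)$ for the John matrix of $D_K(y)$. In coordinates where $M_K(y)=I$, the normals with $\mu_a>0$ can be scaled so that $\|a\|=a^Ty=1$. Then $y=\sum\mu_aa$, and $a^Td\ge(a^Td)^2/\|d\|$ for nonzero $d\in K$. Hence, in these coordinates,

$$\|y\|^2=r\qquad\text{and}\qquad y^Td\ge\|d\|\quad\forall d\in K. \tag{3}$$

**Lemma 3.2** *Let $D,D'$ be as in Theorem 3.1, with John matrices $M,M'$. If $(1-\eta)D'\subseteq D\subseteq(1+\eta)D'$ and $\eta$ is small, then $(1-C\sqrt\eta)M'\preceq M\preceq(1+C\sqrt\eta)M'$, where $C$ depends only on $r$.*

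**Proof:** Assume $M'=I$. The first inclusion gives $\det M\ge(1-\eta)^{2r}$. The second, together with (2) for $D'$, gives $\operatorname{tr}M\le r(1+\eta)^2$. The eigenvalues of $M$ therefore satisfy $\sum_i(\lambda_i-1-\log\lambda_i)=O(\eta)$, so $\lambda_i=1+O(\sqrt\eta)$. □

**Lemma 3.3** *Let $\mathcal A\subset\mathbb R^r$ be finite and $c\ne0$. There is a constant $\kappa$ such that $\|u(M,c)\|\le\kappa\,c^Tu(M,c)$ whenever $M^{-1}=\sum_{a\in\mathcal A}\mu_aaa^T\succ0$ with all $\mu_a\ge0$.*

**Proof:** By the Cauchy–Binet formula, $M$ is a nonnegative combination of the matrices $z_Sz_S^T$. Here $S$ ranges over the $(r-1)$-element subsets of $\mathcal A$, and $z_S$ is the vector of signed maximal minors of $S$. Take $\kappa$ to be the largest ratio $\|z_S\|/|c^Tz_S|$ with $c^Tz_S\ne0$. □

## 4 Algorithm Template

The following is the template of [1] with zero stopping tolerances and an ellipsoidal search region. The variant described there has $\theta=1$.

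---
**Algorithm 1: Maximum Volume Ellipsoid Search**

**Step 0 (Initialization)** Choose $\theta\in(0,1]$, $\alpha>0$, $\omega_{\rm dec}\in(0,1)$, $0<\gamma_{\min}<\gamma_{\rm suff}<1$, $0<\Delta_0\le\Delta_{\max}$ and $x^{(0)}\in\operatorname{int}\mathcal F$.

**Step 1 (Construct the Ellipsoid and the Model)** Let $M^{(k)}$ be the John matrix of
$$D^{(k)}=\{h\mid |A_ih|\le b_i-A_ix^{(k)}\ \forall i,\ \ \|h\|_\infty\le\Delta_k\}.$$
Build a model $m_k(s)=f(x^{(k)})+s^Tg^{(k)}+\frac12s^TB^{(k)}s$.

**Step 2 (Check Criticality)** Let $\chi_k=\|x^{(k)}-\operatorname{Proj}_{\mathcal F}(x^{(k)}-g^{(k)})\|$. If $\Delta_k>\alpha\chi_k$, set $x^{(k+1)}=x^{(k)}$ and $\Delta_{k+1}=\omega_{\rm dec}\Delta_k$, and begin the next iteration.

**Step 3 (Solve the Subproblem)** Let $s^{(k)}$ minimize $m_k$ over $\theta\,\mathcal E(M^{(k)})$, and put $\mathrm{pred}_k=m_k(0)-m_k(s^{(k)})$.

**Step 4 (Test for Improvement)** Let $\rho_k=[f(x^{(k)})-f(x^{(k)}+s^{(k)})]/\mathrm{pred}_k$. If $\rho_k\ge\gamma_{\min}$, *accept* the step: $x^{(k+1)}=x^{(k)}+s^{(k)}$. Otherwise $x^{(k+1)}=x^{(k)}$. If $\rho_k<\gamma_{\rm suff}$, set $\Delta_{k+1}=\omega_{\rm dec}\Delta_k$. Otherwise choose any $\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$. Begin the next iteration.

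---

The set $x^{(k)}+\mathcal E(M^{(k)})$ is the largest ellipsoid centered at $x^{(k)}$ that lies in both $\mathcal F$ and the trust region. The iterates stay in $\operatorname{int}\mathcal F$ when $\theta<1$, and they do so in our examples with $\theta=1$.

**Assumption 4.1** *There is a constant $\kappa_m>0$ such that, for all $k$,*
$$\|B^{(k)}\|\le\kappa_m,\qquad\|g^{(k)}-\nabla f(x^{(k)})\|\le\kappa_m r_k,\qquad\text{where } r_k=\min\{\Delta_k,\operatorname{dist}(x^{(k)},\partial\mathcal F)\}.$$
*If $f$ is linear, the models are exact.*

This holds, for example, for linear interpolation at the feasible points $x^{(k)}$ and $x^{(k)}+r_ke_i$. The ball of radius $r_k$ is the sample region that [1, eq. (45)] assigns to an interior iterate.

We record three facts about iterations that reach Step 3. Taylor's theorem gives the first. The second follows by minimizing $m_k$ along $h$, since $D^{(k)}\subseteq\sqrt n\,\mathcal E(M^{(k)})$:

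$$|1-\rho_k|\,\mathrm{pred}_k\lesssim\Delta_k^2, \tag{4}$$

$$\mathrm{pred}_k\gtrsim\min\left\{|h^Tg^{(k)}|,\ \frac{|h^Tg^{(k)}|^2}{\|h\|^2}\right\}\qquad\forall\, 0\ne h\in D^{(k)}. \tag{5}$$

The third is the optimality condition for Step 3. With $\tilde g^{(k)}=g^{(k)}+B^{(k)}s^{(k)}$,

$$s^{(k)}=-\theta\,u(M^{(k)},\tilde g^{(k)})\qquad\text{whenever }\tilde g^{(k)}\ne0. \tag{6}$$

For $x\in\mathcal F$, let $U(x)$ be the span of the constraint normals active at $x$. We call $x$ *face-stationary* if $\nabla f(x)\in U(x)$.

**Definition 4.2** *The objective $f$ is* regular *if it takes distinct values at distinct face-stationary points, and at each such point $x$:*

1. *the form $\nabla^2f(x)$ is nonsingular on $U(x)^\perp$;*
2. *$\nabla f(x)$ is not a linear combination of fewer than $\dim U(x)$ active normals.*

This places no restriction on the polytope. Any number of constraints may be active at a point.

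**Lemma 4.3** *The function $f(x)+c^Tx$ is regular for almost every $c\in\mathbb R^n$.*

**Proof:** Fix a face, with direction space $U^\perp$. Apply Sard's theorem to the $C^1$ gradient of the restriction of $f$ to the face. For almost every $U^\perp$-component of $c$, the stationary points in the relative interior of the face satisfy condition 1, and so they are countable. Condition 2 then excludes only countably many proper affine subspaces for the $U$-component. By Fubini's theorem, both conditions hold for almost every $c$.

The stationary points satisfying condition 1 lie on countably many $C^1$ branches $x(c)$. The objective value along a branch has gradient $x(c)$ with respect to $c$. Two branches therefore have different points and equal values only on a null set. □

## 5 Convergence Analysis

Throughout this section,

$$\theta<\bar\theta_n:=\frac{2\sqrt{n-1}}{n}\le1.$$

### 5.1 A potential function on cones

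Let $K\subset\mathbb R^r$ be a cone with $1\le r\le n$. For $y\in\operatorname{int}K$ with $c^Ty>0$, define

$$\Phi(y)=\tfrac12\log\det M_K(y)-r\log c^Ty.$$

**Lemma 5.1** *Suppose that $c\notin K^*$. Let $y\in\operatorname{int}K$, $0\le t\le\theta$ and $\hat y=y-t\,u(M_K(y),c)$. If $c^T\hat y>0$, then*
$$\Phi(\hat y)-\Phi(y)\ge\frac r2\log\left(1+\frac{t(\bar\theta_n-\theta)}{n}\right).$$

**Proof:** A linear change of variables and a rescaling of $c$ change $\Phi$ only by a constant. So we may assume $M_K(y)=I$ and $\|c\|=1$. Put $p=c^Ty>t$ and $\lambda=1-t/p$, so that $\hat y=y-tc$ and $c^T\hat y=\lambda\,c^Ty$.

Choose a unit vector $d\in K$ with $c^Td<0$. By (3),

$$1\le y^Td<(y-pc)^Td\le\sqrt{r-p^2}.$$

Thus $r\ge2$ and $p^2<r-1$.

Let $Q=yy^T-I$. Then $Q^{-1}=yy^T/(r-1)-I$, and $a^TQa\ge0$ for each normal $a$ of $K$. Define

$$\tau=\frac{r-1}{r}\,\hat y^TQ^{-1}\hat y,\qquad \hat M=\hat y\hat y^T-\tau Q.$$

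Expanding gives

$$\tau=\frac{r-2tp+t^2(p^2-r+1)}{r}=\lambda^2+\frac{t(r-p^2)}{r}\cdot\frac{2p-t(1+p^2)}{p^2}. \tag{7}$$

The last fraction is at least $\bar\theta_n-\theta$. If $1\le p\le\sqrt{n-1}$, this follows from $2p\ge\bar\theta_n(1+p^2)$. If $p<1$, then $t<p$ shows that the fraction exceeds $1/p-t>1-\theta$. Since $r-p^2>1$ and $0<\lambda\le1$, we obtain

$$\tau\ge\lambda^2\big(1+t(\bar\theta_n-\theta)/n\big)>0.$$

By the formula for a rank-one update,

$$\det\hat M=\det(-\tau Q)\left(1-\frac{r}{r-1}\right)=\tau^r.$$

The form $\hat M$ is positive definite on $y^\perp$ and has positive determinant, so $\hat M\succ0$. Moreover, $a^T\hat Ma\le(a^T\hat y)^2$ for every normal $a$, so $\mathcal E(\hat M)\subseteq D_K(\hat y)$. Hence $\det M_K(\hat y)\ge\tau^r$, and $\Phi(\hat y)-\Phi(y)\ge\frac r2\log(\tau/\lambda^2)$. □

**Lemma 5.2** *Let $c\neq0$. Suppose that $y^{(k)}\in\operatorname{int}K$, $y^{(k)}\to0$, and*
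$$y^{(k+1)}=y^{(k)}-\theta_k\,u(M_K(y^{(k)}),c)+\zeta^{(k)},\qquad0\le\theta_k\le\theta.$$
*If the numbers $\epsilon_k=\|\zeta^{(k)}\|_{M_K(y^{(k)})^{-1}}$ are summable, then $c\in K^*$.*

**Proof:** We have $\|\zeta^{(k)}\|\lesssim\epsilon_k\|y^{(k)}\|$. By (2) and Lemma 3.3,

$$\|y^{(k+1)}-y^{(k)}\|\le\kappa\,c^T(y^{(k)}-y^{(k+1)})+C\epsilon_k\|y^{(k)}\|.$$

Put $Y_k=\sup_{j\ge k}\|y^{(j)}\|$. Summation gives $Y_k\le\kappa\,c^Ty^{(k)}+CY_k\sum_{j\ge k}\epsilon_j$. Thus $\|y^{(k)}\|\le2\kappa\,c^Ty^{(k)}$ for large $k$. Since $\det M_K(y)\lesssim\|y\|^{2r}$, the values $\Phi(y^{(k)})$ are defined and bounded above for large $k$.

Let $\hat y^{(k)}=y^{(k+1)}-\zeta^{(k)}$. For each normal $a$,

$$a^Ty^{(k+1)}\ge(1-\theta_k-\epsilon_k)\,a^Ty^{(k)},\qquad a^Ty^{(k+1)}\ge\Big(1-\frac{\epsilon_k}{1-\theta}\Big)a^T\hat y^{(k)}. \tag{8}$$

The first inequality gives $c^Ty^{(k+1)}\gtrsim\|y^{(k+1)}\|\gtrsim\|y^{(k)}\|$ for large $k$. Hence $c^T\hat y^{(k)}=(1+O(\epsilon_k))\,c^Ty^{(k+1)}>0$. Together with the second inequality, this gives $\Phi(y^{(k+1)})\ge\Phi(\hat y^{(k)})-O(\epsilon_k)$.

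Suppose that $c\notin K^*$. By Lemma 5.1, $\Phi(y^{(k+1)})\ge\Phi(y^{(k)})+\gamma\theta_k-O(\epsilon_k)$ for some $\gamma>0$. Therefore $\sum\theta_k<\infty$. The first inequality in (8) then keeps $a^Ty^{(k)}$ away from zero, contradicting $y^{(k)}\to0$. □

### 5.2 Reduction to the tangent cone

In this subsection, Assumption 4.1 holds and $f$ is either linear or regular.

**Lemma 5.3** *The iterates converge to a face-stationary point $x^*$. If $f$ is linear, then $\|x^{(k)}-x^*\|\lesssim f(x^{(k)})-f(x^*)$.*

**Proof:** Suppose that an accumulation point $\bar x$ is not face-stationary. Choose a unit vector $z\in U(\bar x)^\perp$, numbers $\sigma,\varepsilon>0$, and a ball $\mathcal B$ about $\bar x$ such that $z^T\nabla f(x)\ge2\sigma$ and $x\pm\varepsilon z\in\mathcal F$ for all $x\in\mathcal B\cap\mathcal F$.

We claim that $\mathrm{pred}_k\gtrsim\Delta_k$ whenever $x^{(k)}\in\mathcal B$ and Step 3 is reached. If $\kappa_mr_k\le\sigma$, apply (5) with $h=\min\{\varepsilon,\Delta_k\}z$. Otherwise $D^{(k)}$ contains the ball of radius $\sigma/\kappa_m$, and $\|g^{(k)}\|\ge\chi_k\ge\Delta_k/\alpha\gtrsim1$. In that case apply (5) with $h$ parallel to $g^{(k)}$.

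The point $\bar x$ is not a KKT point. After shrinking $\mathcal B$, we therefore have $\chi_k\gtrsim1$ whenever $x^{(k)}\in\mathcal B$ and $\Delta_k$ is small. By this and (4), the radius is never reduced in $\mathcal B$ once it is below some fixed positive level.

Each accepted step from $\mathcal B$ decreases $f$ by an amount $\gtrsim\Delta_k\gtrsim\|s^{(k)}\|$. These steps have finite total length, so the iterates eventually remain in $\mathcal B$. Then $\Delta_k$ is bounded away from zero, and infinitely many steps are accepted, each with a fixed decrease. This is impossible, so all accumulation points are face-stationary.

The accumulation points share one value of $f$, so there is only one if $f$ is regular. If $f$ is linear, then (2), (6) and Lemma 3.3 give $\|x^{(k+1)}-x^{(k)}\|\lesssim f(x^{(k)})-f(x^{(k+1)})$, and we sum over $k$. □

Suppose now that $x^*$ is not a KKT point. Put $c=\nabla f(x^*)$ and $U=U(x^*)$, and let

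$$K=\{y\in U\mid A_iy\le0\text{ for all } i\text{ active at }x^*\}.$$

This is a cone in $U$, with $c\in U$ and $c\notin K^*$. Write

$$x^{(k)}-x^*=y^{(k)}+z^{(k)},\qquad y^{(k)}\in\operatorname{int}K,\quad z^{(k)}\in U^\perp,\qquad\delta_k=f(x^{(k)})-f(x^*).$$

Since $x^*\in\partial\mathcal F$, infinitely many steps are accepted. Also $r_k\le\|y^{(k)}\|$, so $g^{(k)}\to c$ and $\chi_k$ has a positive limit.

**Lemma 5.4** *At accepted steps with $k$ large,*
$$\|y^{(k)}\|\lesssim\delta_k\lesssim\min\{\mathrm{pred}_k,\Delta_k^2\},\qquad\|y^{(k)}\|\lesssim\|c\|_{M_K(y^{(k)})},\qquad\|\tilde g^{(k)}-c\|\lesssim\sqrt{\delta_k}.$$

**Proof:** First let $f$ be linear. Then $\tilde g^{(k)}=c$ and $\rho_k=1$, and $\Delta_k$ is bounded away from zero. Lemma 5.3 gives $\|y^{(k)}\|\lesssim\delta_k=c^Ty^{(k)}$. For large $k$, the vector $y^{(k)}$ lies in both $D_K(y^{(k)})$ and $D^{(k)}$. By Theorem 3.1, $\delta_k\le\sqrt n\|c\|_{M_K(y^{(k)})}$ and $\delta_k\le\sqrt n\,\mathrm{pred}_k/\theta$. This proves all the estimates.

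Now let $f$ be regular. Let $\psi_k$ be the norm of the $U^\perp$-component of $g^{(k)}$, so that $\psi_k\to0$. Condition 1 of Definition 4.2, Assumption 4.1 and Taylor's theorem give, for large $k$,

$$\|z^{(k)}\|\lesssim\psi_k+\|y^{(k)}\|,\qquad\delta_k\lesssim\|y^{(k)}\|+\psi_k^2. \tag{9}$$

By linear programming duality, with sums over the active constraints,

$$\max_{h\in D_K(y^{(k)})}c^Th=\min\Big\{\sum_i|\mu_i|\,|A_iy^{(k)}|\ \Big|\ \sum_i\mu_iA_i^T=c\Big\}.$$

The minimum is attained at a vector $\mu$ supported on linearly independent normals. There are finitely many such vectors, and by condition 2 each is supported on a basis of $U$. The common value is therefore $\gtrsim\|y^{(k)}\|$. With Theorem 3.1, this proves the second estimate.

Apply (5) to a maximizer $h$, shortened to length $\Delta_k$ if it is longer. Apply it again to a multiple of the $U^\perp$-component of $g^{(k)}$. For large $k$ this yields

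$$\mathrm{pred}_k\gtrsim\min\{\|y^{(k)}\|,\Delta_k\}+\psi_k\min\{\psi_k,\Delta_k\}.$$

Suppose that $\mathrm{pred}_k\le C\Delta_k^2$ for a fixed $C$. Then $\|y^{(k)}\|>\Delta_k$ would force $\Delta_k\gtrsim1$, which is impossible for large $k$ because $y^{(k)}\to0$. The second term forces $\psi_k\lesssim\Delta_k$. Using (9), we obtain the implication

$$\mathrm{pred}_k\lesssim\Delta_k^2\quad\Longrightarrow\quad\delta_k\lesssim\|y^{(k)}\|+\psi_k^2\lesssim\mathrm{pred}_k. \tag{10}$$

If the radius is reduced in Step 2, then $\Delta_k>\alpha\chi_k\gtrsim1$. If it is reduced in Step 4, then (4) gives the hypothesis of (10). In both cases $\delta_k\lesssim\Delta_k^2$. Between reductions, $\delta_k/\Delta_k^2$ cannot increase. Hence $\delta_k\lesssim\Delta_k^2$ for all $k$.

At an accepted step, $\mathrm{pred}_k\le\delta_k/\gamma_{\min}\lesssim\Delta_k^2$. So (10) applies and gives the first estimate. It also gives $\|x^{(k)}-x^*\|\lesssim\sqrt{\delta_k}$, by (9). Applying this bound at the next accepted step as well shows that $\|s^{(k)}\|\lesssim\sqrt{\delta_k}$. The third estimate follows from Assumption 4.1. □

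**Theorem 5.5** *Let $\theta<2\sqrt{n-1}/n$, and suppose that Assumption 4.1 holds. If $f$ is linear or regular, then the iterates of Algorithm 1 converge to a KKT point of (1).*

**Proof:** Suppose that the limit $x^*$ is not a KKT point, and consider only accepted steps with $k$ large. Since $\delta_k\lesssim\mathrm{pred}_k$, the numbers $\delta_k$ decrease geometrically along these steps.

We compare $D^{(k)}$ with the product $D'=D_K(y^{(k)})\times(D^{(k)}\cap U^\perp)$. The constraints active at $x^*$ restrict only the $U$-component of $h$, and they confine it to $D_K(y^{(k)})$. Every other constraint of $D^{(k)}$ has right-hand side $\gtrsim\Delta_k$, and the $U$-component contributes $O(\|y^{(k)}\|)$ to its left-hand side. Thus

$$(1-\eta_k)D'\subseteq D^{(k)}\subseteq(1+\eta_k)D',\qquad\eta_k\lesssim\|y^{(k)}\|/\Delta_k\lesssim\sqrt{\delta_k}.$$

Let $M'$ be the John matrix of $D'$. It is block diagonal, with $U$-block $M_K(y^{(k)})$. By Lemma 3.2 and (6), the step $s^{(k)}$ differs from $-\theta u(M',\tilde g^{(k)})$ by $O(\delta_k^{1/4})$ in the norm $\|\cdot\|_{M'^{-1}}$. The $U$-component of the latter vector is $-\theta_ku(M_K(y^{(k)}),\tilde g_U^{(k)})$ for some $\theta_k\in[0,\theta]$, where $\tilde g_U^{(k)}$ is the $U$-component of $\tilde g^{(k)}$. By Lemma 5.4,

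$$\|\tilde g_U^{(k)}-c\|_{M_K(y^{(k)})}\lesssim\sqrt{\delta_k}\,\|y^{(k)}\|\lesssim\sqrt{\delta_k}\,\|c\|_{M_K(y^{(k)})}.$$

Replacing $\tilde g_U^{(k)}$ by $c$ therefore adds an error $O(\sqrt{\delta_k})$ in the same norm. The accepted steps satisfy the hypotheses of Lemma 5.2 with $\epsilon_k\lesssim\delta_k^{1/4}$. Hence $c\in K^*$, a contradiction. □

## 6 Convergence to a Non-Optimal Vertex

### 6.1 Mirrored cones

Let $K_0\subset\mathbb R^n$ be a cone with $M_{K_0}(e)=I$ whose normals satisfy $\|a\|=a^Te=1$. The orthant is an example. Write $e=v+w$ with $v\perp w$, $w\ne0$ and $p:=\|v\|>\theta$. Put

$$\lambda=1-\frac\theta p,\qquad\nu=\frac{\theta}{p-\theta},\qquad\text{so that}\qquad e-\theta\frac vp=\lambda(e+\nu w).$$

Choose $\ell$ with $\ell^Te=\nu$ and $\ell^Tw=-2$, and let $R=I+w\ell^T$. Then $R^2=I$, $R^Tv=v$ and $Re=e+\nu w$. Define

$$K=K_0\cap RK_0,\qquad\mathcal F=\{x\in K\mid e^Tx\le1\},\qquad S(x,g)=x-\theta\,u(M_K(x),g).$$

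By (3), $\mathcal F$ is bounded. The step map $S$ is positively homogeneous in $x$. Since $RK=K$, it also satisfies $S(Rx,g)=RS(x,R^Tg)$.

**Lemma 6.1** *Suppose that every normal $a$ of $K_0$ with $w^Ta\ne0$ satisfies*
$$(w^Ta)\left[2\nu-2\ell^Ta-(w^Ta)(\|\ell\|^2-\nu^2)\right]>0. \tag{11}$$
*Then $e\in\operatorname{int}K$, $M_K(x)=M_{K_0}(x)$ for $x$ near $e$, and*
$$S(e,v)=\lambda Re,\qquad S(Re,v)=\lambda e.$$
*If some $d\in K_0$ has $\ell^Td=0$ and $v^Td<0$, then $d\in K$, and the vertex $0$ is not a KKT point of $v^Tx$ over $\mathcal F$.*

**Proof:** The normals of $RK_0$ are $a'=R^Ta=a+(w^Ta)\ell$. If $w^Ta=0$, then $a'$ is already a normal of $K_0$. Otherwise, the left side of (11) equals $(e^Ta')^2-\|a'\|^2$. Also $\lambda e^Ta'=a^T(e-\theta v/p)\ge0$. Thus $\|a'\|<e^Ta'$, so the unit ball about $e$ satisfies each new constraint strictly.

By Lemma 3.2, $M_{K_0}$ is continuous. Hence $x+\mathcal E(M_{K_0}(x))\subseteq K$ for $x$ near $e$, and this ellipsoid remains maximal in the smaller cone. The formulas for $S$ follow. Finally, $Rd=d$, so $d$ is a feasible descent direction at $0$. □

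### 6.2 Construction

To make the cycle attracting, we use a polyhedral cone whose maximum volume ellipsoids agree locally with those of a circular cone.

**Lemma 6.2** *Let $N\ge3$, and let $d\in\mathbb R^N$ satisfy $e^Td=1$ and $\|d\|<1$. There is a cone $K'\subset\mathbb R^N$ containing $d$, with normals satisfying $\|a\|=a^Te=1$, such that for all $x$ near $e$,*
$$M_{K'}(x)=xx^T-\tau(x)(ee^T-I),\qquad\tau(x)=\frac{(e^Tx)^2-(N-1)\|x\|^2}{N}. \tag{12}$$

**Proof:** Let $Q=ee^T-I$, $\Sigma=\{a\mid\|a\|=a^Te=1\}$ and $\Sigma_+=\{a\in\Sigma\mid a^Td>0\}$. Let $\mathcal H$ be the space of symmetric matrices $X$ with $\operatorname{tr}(XQ)=0$. It contains $I$, and it contains $aa^T$ for every $a\in\Sigma$.

There is a positive vector $\tilde d$ with $e^T\tilde d=1$ and $\|\tilde d\|=\|d\|$. An orthogonal map that fixes $e$ and takes $\tilde d$ to $d$ carries the standard basis to an orthonormal basis contained in $\Sigma_+$.

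We claim that $I$ is interior, relative to $\mathcal H$, to the convex cone generated by $\{aa^T\mid a\in\Sigma_+\}$. If not, there is a nonzero $Y\in\mathcal H$ with $a^TYa\ge0$ on $\Sigma_+$ and $\operatorname{tr}Y\le0$. Sum $a^TYa$ over the basis above, and over each of its small rotations about $e$. This shows that $a^TYa$ vanishes on an open subset of the sphere $\Sigma$, hence on all of $\Sigma$, and hence wherever $a^TQa=0$. So $Y$ is a multiple of $Q$. Since $Y\in\mathcal H$, we get $Y=0$, a contradiction.

Finitely many $a\in\Sigma_+$ therefore generate a neighborhood of $I$ in $\mathcal H$. Take these as the normals of $K'$, and let $M$ be the right side of the first equation in (12). Then $a^TMa=(a^Tx)^2$ for every normal, and $M$ is near $I$ when $x$ is near $e$.

From $x^TQ^{-1}x=N\tau/(N-1)$ we get $MQ^{-1}x=\tau x/(N-1)$, and so $x^TM^{-1}x=N$. Hence $\tau\operatorname{tr}(M^{-1}Q)=x^TM^{-1}x-N=0$, that is, $M^{-1}\in\mathcal H$. Thus $M^{-1}$ is a nonnegative combination of the matrices $aa^T$, and Theorem 3.1 applies. □

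Now suppose that

$$\frac{2+100n^{-1/3}}{\sqrt n}\le\theta\le1. \tag{13}$$

Asymptotic notation below refers to $n\to\infty$ and is uniform in $\theta$. Put

$$\varepsilon=(\theta/\sqrt n)^{1/3},\qquad t=\theta\sqrt n/2,\qquad j=\lceil\varepsilon^{-2}\rceil.$$

Then $\varepsilon^3=2t/n$, $\varepsilon\le n^{-1/6}$, and $j/n=(1+o(1))\varepsilon/(2t)\to0$.

Split vectors as $x=(x',x'')\in\mathbb R^{4j}\times\mathbb R^{n-4j}$. Let $w$ be the indicator vector of the first $j$ coordinates, and let $v=e-w$. Then $p^2=n-j$ and

$$\varepsilon^3<\nu=(1+o(1))\varepsilon^3,\qquad\beta:=3j\nu=(3+o(1))\varepsilon.$$

The vector $d'=(6w'-v')/(3j)$ satisfies

$$e'^Td'=1,\qquad v'^Td'=-1,\qquad w'^Td'=2,\qquad\|d'\|^2=\frac{13}{3j}<1.$$

Let $K'$ be the cone that Lemma 6.2 gives for $d'$, and set $K_0=K'\times\mathbb R_+^{n-4j}$. Define $\ell$ by

$$\ell'=\nu v'-\frac2jw',\qquad\ell_n=\nu+\frac5j,$$

with the remaining entries of $\ell''$ equal to each other and chosen so that $e''^T\ell''=\sigma:=2+\nu-\beta$. Then $\ell^Te=\nu$ and $\ell^Tw=-2$.

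We verify the hypotheses of Lemma 6.1 for large $n$. The vector

$$d=\Big(d',0,\dots,0,\frac{\nu+4/j}{\nu+5/j}\Big)\in K_0$$

has $\ell^Td=0$ and $v^Td<0$.

The normals of the orthant factor have $w^Ta=0$. For a normal of $K'$, we have $\ell^Ta=\nu-(\nu+2/j)w^Ta$. Since $\|\ell'\|^2=3j\nu^2+4/j$, the left side of (11) equals

$$(w^Ta)^2\left(\nu\sigma-\|\ell''\|^2\right).$$

We have $\ell_n=(5+o(1))\varepsilon^2$ and $2>\sigma\to2$. Therefore, for large $n$,

$$\frac{\|\ell''\|^2}{\nu\sigma}\le\frac{\ell_n^2}{\nu\sigma}+\frac{\sigma}{\nu(n-4j-1)}\le\Big(\frac{25}2+o(1)\Big)\varepsilon+\frac1t\cdot\frac{n}{n-4j-1}\le15\varepsilon+\frac1t.$$

If $t\ge2$, this is less than $1$ for large $n$. If $t<2$, then $15\varepsilon<24n^{-1/3}$, while (13) gives $1-1/t\ge25n^{-1/3}$. So (11) holds in both cases.

### 6.3 Stability

For $x$ near $e$ in the hyperplane $H=\{x\mid v^Tx=p^2\}$, and for $g$ near $v$, let $T(x,g)$ be the positive multiple of $RS(x,g)$ that lies in $H$. By Lemma 6.1, $T(e,v)=e$.

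**Lemma 6.3** *For large $n$ and all $\theta$ satisfying (13), the derivative of $T(\cdot,v)$ at $e$ has spectral radius less than $1$.*

**Proof:** Let $P=\|v'\|^2=3j$, so that $\beta=\nu P$. Near $e$, the matrix $M_K(x)$ is block diagonal, with blocks (12) and $\operatorname{diag}(x'')^2$. The derivative of $x\mapsto M_K(x)v$ at $e$ is therefore

$$Lh=\Big((v'^Th')e'+Ph'-\frac{e'^Th'}{2j}(Pe'-v'),\ \ 2h''\Big).$$

The derivative of $\lambda^{-1}S(\cdot,v)$ at $e$ is

$$Wh=(1+\nu)h-\nu Lh+\nu\,\frac{v^TLh}{2p^2}\,v.$$

By homogeneity, $RWe=e$, and the derivative of $T(\cdot,v)$ is similar to the map that $RW$ induces on $\mathbb R^n/\mathbb Re$.

The space $V=\operatorname{span}\{(v',0),\,w,\,(0,e'')\}$ contains $e$ and is invariant under $RW$. Modulo $V$, the map $RW$ multiplies vectors $(h',0)\perp V$ by $1+\nu-\beta$ and vectors $(0,h'')\perp V$ by $1-\nu$. Both factors lie in $(0,1)$.

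It remains to treat $V/\mathbb Re$. Take $h=\xi(v',0)+\eta w$, and put $X=\xi+(P-1)(\xi-\eta)/4$. Then

$$Lh=2X(v',0)-\frac P2(\xi-\eta)w,$$

$$Wh=\big[(1+\nu)\xi-2\nu X\big](v',0)+\Big[(1+\nu)\eta+\frac\beta2(\xi-\eta)\Big]w+\frac{\beta X}{p^2}v.$$

We also have $R(v',0)=(v',0)+\beta w$, $Rw=-w$ and $Rv=e+(1+\nu)w$. Since $\nu=o(\beta)$, $P/p^2=o(1)$ and $\beta=o(1)$, the matrix of $RW$ in the coordinates $(\xi,\eta)$ is

$$\begin{pmatrix}1-\beta/2&\beta/2\\ \beta/2&-1+\beta/2\end{pmatrix}+o(\beta).$$

Its eigenvalues are $\pm(1-\beta/2)+o(\beta)$, which have modulus less than $1$ for large $n$. □

**Theorem 6.4** *There is an absolute constant $n_0$ such that the following holds whenever $n\ge n_0$ and $\theta$ satisfies (13). There are a polytope $\mathcal F\subset\mathbb R^n$ with vertex $0$, a nonempty open set $G\subset\mathbb R^n$, and a nonempty open set $\Omega$, closed under positive scaling and lying in $\mathcal F$ near $0$, with this property.*

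*Let $f$ be any $C^2$ function with $\nabla f(0)\in G$. Then $0$ is not a KKT point of (1), yet Algorithm 1 converges to $0$ from every sufficiently small $x^{(0)}\in\Omega$, for all models satisfying Assumption 4.1. How small $x^{(0)}$ must be depends on $f$, $\kappa_m$ and the parameters of Step 0.*

**Proof:** Use the polytope of Section 6.2, and fix $\lambda'\in(\lambda,1)$. By Lemma 6.3, $T(\cdot,v)$ is a contraction near $e$ in a suitable norm. So there is a small closed ball $\mathcal B\subset H$ about $e$, in that norm, such that for $g=v$,

$$T(\mathcal B,g)\subset\operatorname{int}\mathcal B,\qquad v^TS(x,g)<\lambda'v^Tx\quad\forall x\in\mathcal B,\qquad g^Td<0.$$

By continuity, these statements hold for all $g$ in an open neighborhood $G$ of $v$ that excludes $0$. We may take $G$ invariant under $R^T$. The last statement shows that $0$ is not a KKT point.

Let $\Omega$ consist of the positive multiples of the points of $\operatorname{int}\mathcal B$ and $R(\operatorname{int}\mathcal B)$. For each $g\in G$, the map $S(\cdot,g)$ sends $\Omega$ into itself and multiplies $v^Tx$ by at most $\lambda'$. On $\Omega$, the quantity $v^Tx$ is comparable to $\|x\|$, and $M_K(x)$ is comparable to $\|x\|^2I$.

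For $x^{(k)}$ near $0$, Assumption 4.1 gives $g^{(k)}=\nabla f(0)+O(\|x^{(k)}\|)$, so $\chi_k\ge\bar\chi$ for a constant $\bar\chi>0$. Put $\underline\Delta=\min\{\Delta_0,\omega_{\rm dec}\alpha\bar\chi\}$. Suppose inductively that $x^{(k)}\in\Omega$, $v^Tx^{(k)}\le v^Tx^{(0)}$ and $\Delta_k\ge\underline\Delta$. A reduction in Step 2 preserves these conditions.

If $x^{(0)}$ is small enough, the trust-region bound and the constraint $e^Tx\le1$ are redundant in $D^{(k)}$. Hence $M^{(k)}=M_K(x^{(k)})$. If Step 3 is reached, then $\|s^{(k)}\|\lesssim\|x^{(k)}\|$, so $\tilde g^{(k)}\in G$. By (6),

$$x^{(k)}+s^{(k)}=S(x^{(k)},\tilde g^{(k)}).$$

Here $\mathrm{pred}_k\gtrsim\|x^{(k)}\|$, while the model error at the trial point is $O(\|x^{(k)}\|^2)$. Thus $\rho_k\ge\gamma_{\rm suff}$, the step is accepted, and the radius is not reduced. This completes the induction.

Since $\Delta_k\ge\underline\Delta$ for all $k$, infinitely many steps are accepted. Hence $x^{(k)}\to0$. □

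## 7 Results

### 7.1 Sample problem

We give an explicit failure of the unscaled method. Let $n=7$, $\theta=1$ and $K_0=\mathbb R^7_+$, and take

$$v=\tfrac17(7,-3,1,1,1,1,1)^T,\qquad w=\tfrac17(0,10,6,6,6,6,6)^T,\qquad z=\tfrac2{15}(2,3,-1,-1,-1,-1,-1)^T.$$

These vectors are mutually orthogonal and $v+w=e$. Their squared norms are $p^2=9/7$, $40/7$ and $8/25$. With $\nu=1/(p-1)$, let

$$\ell=\frac{\nu+2}{p^2}\,v-\frac7{20}\,w+z.$$

Then $\ell^Te=\nu$ and $\ell^Tw=-2$. For $a=e_i$, the bracket in (11) equals

$$2\Big(\frac1p-\frac1{p^2}\Big)+w_i\Big(\frac1{p^2}-\|z\|^2\Big)-2z_i\ >\ \frac15+\frac{103}{225}w_i-2z_i.$$

The right side is $17/315$ for $i=2$, and it is positive for $i\ge3$. Since $w_1=0$, condition (11) holds.

The vector $\bar d=(3,7,0,\dots,0)^T$ has $v^T\bar d=0$ and $\ell^T\bar d=1/10$. Since $\ell_1>1$, the vector $d=\bar d-e_1/(10\ell_1)$ is nonnegative, with $\ell^Td=0$ and $v^Td<0$.

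Lemma 6.1 therefore applies to the linear program

$$\min\ v^Tx\quad\text{subject to}\quad x\ge0,\qquad x_i+w_i\,\ell^Tx\ge0\ \ (2\le i\le7),\qquad e^Tx\le1.$$

Start Algorithm 1 at $te$ with $t>0$ small. As in the proof of Theorem 6.4, Step 2 only delays the iteration, and $M^{(k)}=M_K(x^{(k)})$. After $q$ accepted steps, the iterate is

$$t\,\big(1-\sqrt7/3\big)^q\,R^qe.$$

Every model is exact and every ratio $\rho_k$ equals $1$, yet the limit $0$ is not optimal. We do not claim that this particular cycle is attracting.

### 7.2 The critical step fraction

Let $\theta_n^*$ be the infimum of those $\theta$ for which some run of Algorithm 1 in $\mathbb R^n$, satisfying Assumption 4.1 with a linear or regular objective, fails to converge to a KKT point.

**Corollary 7.1** *For all sufficiently large $n$,*
$$\frac{2\sqrt{n-1}}{n}\le\theta_n^*\le\frac{2+100n^{-1/3}}{\sqrt n}.$$
*In particular, $\sqrt n\,\theta_n^*\to2$. The same bounds hold if only linear objectives, or only regular objectives, are allowed.*

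**Proof:** Combine Theorems 5.5 and 6.4. By Lemma 4.3, the open set $G$ contains the gradient of a linear objective that is also regular. □

We have not determined the second-order term of $\theta_n^*$, or whether full steps can fail in dimensions three to six. For nonlinear objectives, Theorem 5.5 uses both regularity and Assumption 4.1. Models sampled over the whole of an elongated ellipsoid need not satisfy that assumption, and we leave their analysis open.
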